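# Spectrally-Normalized Generalization Bounds for Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A provable defense is judged by its certified accuracy: the fraction of test inputs on which a verifier proves that no adversarial example exists. Existing spectrally-normalized bounds show that robustness carries over from training data to test data. They do not show that the verifier can still prove it. This paper determines when such a guarantee holds for the standard relaxations of deep ReLU networks. For semidefinite relaxations, we prove a PAC-Bayesian bound of the same order as the one for the exact robust margin. The proof shows that the relaxation is a robustified function: its value is the worst output of the network when ReLU is replaced by projection onto a self-dual cone. For interval and linear programming relaxations, no such bound holds. With width $h$, depth $d$ and bounded spectral norms, uniform convergence requires $h^d$ samples, up to factors $C^d h^{O(1)}$. Exponential lower bounds persist under multi-neuron relaxations and branch and bound. They also hold when interval bounds on the hidden neurons are added to the semidefinite program.

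## 1 Introduction

Deciding whether a deep neural network (DNN) is robust at a given input is computationally hard. Provable defenses therefore use a *certificate*, an efficiently computable lower bound on the robust margin. The main examples are interval bound propagation (IBP) (Gowal et al., 2018), linear programming (LP) relaxations (Ehlers, 2017; Wong and Kolter, 2018), and semidefinite programming (SDP) relaxations (Raghunathan et al., 2018b). A network is selected using training data, and its certified accuracy is reported on test data. This raises a theoretical question: *if a verifier succeeds on the training set, will it succeed on new inputs?*

For ordinary accuracy, norm-based theory answers the corresponding question (Bartlett et al., 2017; Neyshabur et al., 2018). Xiao et al. (2023) extended the PAC-Bayesian answer to exact robust accuracy. They observed that an infimum over a fixed set inherits any weight perturbation bound that holds uniformly on that set, so the minimizer need not be tracked.

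That result does not cover certified accuracy, because a verifier can fail at a robust point. Its proof does not apply directly either. The feasible set of a relaxation depends on the weights, and the value of a convex program can be very sensitive to its constraints. The known bounds for relaxed losses are limited to one hidden layer (Yin et al., 2019) or to a path-wise surrogate (Khim and Loh, 2018).

We answer the question for all three families. For a network $f_w$ with layers $W_1,\dots,W_d$, the spectral complexity is
$$\Phi(f_w)=\prod_{i=1}^d\|W_i\|_2^2\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

**Theorem (Informal).** *Consider ReLU networks of depth $d$ and width $h$, with $m$ samples of norm at most $B$, attack radius $\epsilon$ and margin $\gamma$. For SDP certificates, with high probability,*
$$\text{Certified Generalization}\le\tilde{\mathcal O}\Big(\sqrt{(B+\epsilon)^2d^2h\,\Phi(f_w)/(\gamma^2m)}\Big).$$
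*For IBP and LP certificates, the same bound holds with $\Phi$ multiplied by $(4h)^d$. A factor $(ch)^d/\mathrm{poly}(d,h)$ is necessary, where $c>0$ is a universal constant.*

**Technical Proof.** We remove the weights from the constraints of the SDP. Every feasible point turns out to be a forward pass of a network with the same weights, whose neurons carry vectors and whose activation is projection onto a self-dual cone. Conversely, every such forward pass is feasible. The cones do not depend on the weights, so the argument of Xiao et al. (2023) applies. For the lower bound, we construct layers that contract true activations but expand their linear relaxations.

Our contributions are as follows.

1. We prove a spectrally-normalized bound for SDP-certified accuracy at every depth. It needs no constraint qualification and does not depend on the input dimension.
2. We represent SDP certificates exactly as robustified functions.
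3. We give upper and lower bounds for IBP and LP certificates that match up to $C^dh^{O(1)}$. The lower bound extends to multi-neuron relaxations with branching.
4. We extend the main result to $\ell_\infty$ attacks and entrywise norms, and show that hidden-layer interval constraints destroy it.

## 2 Related Work

**Linear Relaxations.** Salman et al. (2019) organize the single-neuron relaxations around the triangle LP with optimal intermediate bounds. Tighter methods relax several neurons jointly (Singh et al., 2019), use the multivariate input of a neuron (Tjandraatmadja et al., 2020), or branch on signs (Bunel et al., 2020). Interval bounds are known to grow quickly with depth (Shi et al., 2021; Mao et al., 2024), and our lower bound builds on this effect. Jovanović et al. (2022) study the continuity and sensitivity of relaxations to explain their behavior during optimization.

**Semidefinite Relaxations.** Raghunathan et al. (2018b) introduced the multilayer SDP. Zhang (2020) described its constraint at one neuron as a spherical cap. Fazlyab et al. (2022) added constraints between neurons. Brown et al. (2022) viewed these programs as relaxations of a completely positive program. We are not aware of an earlier representation through self-dual cones.

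**Adversarially Robust Generalization.** Farnia et al. (2019) bound the loss against specific attacks under a gradient condition. The exact robust loss is treated by Xiao et al. (2023) through PAC-Bayes analysis, and by Xiao et al. (2024, 2026) through covering numbers. The test errors in these results are at most the certified error, so the results do not control it.

**Surrogate Losses.** This is the closest earlier work. Yin et al. (2019) treat networks with one hidden layer and the SDP of Raghunathan et al. (2018a), which subtracts an input-independent term from the margin. Khim and Loh (2018) treat deep networks through a tree transformation, which lets each path choose its own perturbation. Neither treats the multilayer LP or SDP.

## 3 Preliminaries

### 3.1 Notations

Examples $(x,y)$ are drawn from a distribution $\mathcal D$, with $x\in\mathbb R^n$ and $\|x\|\le B$. The training set has $m\ge2$ independent examples. The network is
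$$f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)),$$
where $\phi$ is the ReLU, $d\ge2$, and each $W_i$ is nonzero with $h_i\le h$ rows. The input dimension $n$ is unrestricted.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. We put $\bar B=B+\epsilon$. The letter $C$ denotes universal constants.

### 3.2 Certificates and Certified Margin Loss

For a class $j\ne y$, let $c_j$ be the vector with $c_j^\top f=f[y]-f[j]$, so that $\|c_j\|=\sqrt2$. The margin and the robust margin are
$$M(w;x,y)=\min_{j\ne y}c_j^\top f_w(x),\qquad RM(w;x,y)=\min_{\|x'-x\|\le\epsilon}M(w;x',y).$$

**Certified Margin Loss.** A certificate is a function $V\le RM$. Its margin loss is
$$R^V_\gamma(f_w)=\mathbb P_{(x,y)\sim\mathcal D}\,[V(w;x,y)\le\gamma],$$
and $\hat R^V_\gamma$ is the empirical version. The certified accuracy is $1-R_0^V$.

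**SDP Certificates.** Fix a partition $\mathcal G$ of the hidden neurons into groups. Fix a unit vector $\mathbf e\in\mathbb R^N$, where $N=1+n+dh$. The variables are $\Delta\in\mathbb R^{n\times N}$ and $Z_i\in\mathbb R^{h_i\times N}$ for $i<d$. Put
$$P_1=W_1(x\mathbf e^\top+\Delta),\qquad P_{i+1}=W_{i+1}Z_i.\tag{1}$$
A neuron $a$ in layer $i$ has a row $p_a$ of $P_i$ and a row $z_a$ of $Z_i$. The constraints are:

- **(S1)** $\|\Delta\|_F\le\epsilon$.
- **(S2)** $\langle z_a,z_a-p_a\rangle=0$ for every hidden neuron $a$.
- **(S3)** For every $g\in\mathcal G$, the vectors $\mathbf e$, $z_a$ and $z_a-p_a$ with $a\in g$ have pairwise nonnegative inner products.

Define $\mathrm{SDP}(w;x,y)=\min_{j\ne y}\inf c_j^\top P_d\mathbf e$, with the infimum over (S1)–(S3). The objective and constraints are linear in the Gram matrix of the vectors, so each infimum is a semidefinite program.

Singleton groups give the relaxation of Raghunathan et al. (2018b), for an $\ell_2$ ball and without hidden-layer interval constraints. A single group imposes all pairwise products of the ReLU sign constraints, as in the doubly nonnegative relaxation. Our upper bounds hold for every $\mathcal G$.

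**LP and IBP Certificates.** For $l\le p\le u$, let $\mathrm{ch}(l,p,u)$ be the value at $p$ of the chord of $\phi$ over $[l,u]$. It equals $0$ if $u\le0$, equals $p$ if $l\ge0$, and equals $u(p-l)/(u-l)$ otherwise.

Start with $\mathcal P_1=W_1(x+\epsilon\mathbb B)$. Given $\mathcal P_i$, let $l$ and $u$ be its coordinatewise minimum and maximum, and set
$$\text{LP: }\ \mathcal Z_i=\{z:\phi(p)\le z\le\mathrm{ch}(l,p,u)\text{ for some }p\in\mathcal P_i\},$$
$$\text{IBP: }\ \mathcal Z_i=\{z:\phi(l)\le z\le\phi(u)\}.$$
In both cases $\mathcal P_{i+1}=W_{i+1}\mathcal Z_i$, and the certificate is $\min_{j\ne y}\min_{p\in\mathcal P_d}c_j^\top p$.

## 4 Certified Generalization Bound

**Theorem 1 (Main Result: Certified Generalization Bound).** *For any $B,\epsilon,\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w$ satisfies*
$$R_0^{\mathrm{SDP}}(f_w)-\hat R_\gamma^{\mathrm{SDP}}(f_w)\le C\sqrt{\frac{(B+\epsilon)^2d^2\,(h+\ln(dm))\,\Phi(f_w)/\gamma^2+\ln\frac{dm}{\delta}}{m}}.$$

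**Remark.** If $V\ge\mathrm{SDP}$, then $R_0^V\le R_0^{\mathrm{SDP}}$. An SDP margin on the training set therefore also controls the certified test error of every tighter verifier.

**Theorem 2 (Robust Generalization Bound; Xiao et al., 2023).** *With probability at least $1-\delta$, every $w$ satisfies*
$$R_0^{RM}(f_w)-\hat R_\gamma^{RM}(f_w)\le\mathcal O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\,\Phi(f_w)+\ln\frac{dm}\delta}{\gamma^2m}}\right).$$

**Comparison with Robust Generalization Bounds.** The complexity terms in Theorems 1 and 2 agree up to logarithms. Given an SDP margin on the training set, Theorem 2 says that most test points are robust. Theorem 1 says that the SDP also proves it. The gap between the SDP and the exact margin may be large, and it does not enter the bound.

**Comparison with Surrogate Bounds.** In the SDP bound of Yin et al. (2019), the network has one hidden layer and the relaxation does not depend on the input. Theorem 1 allows any depth, a separate program at each input, and constraints between neurons in different layers.

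## 5 Analysis of Certified Generalization

Linear relaxations are simpler than SDPs, but their losses can have much larger capacity.

**Theorem 3 (Upper Bound for LP and IBP).** *The conclusion of Theorem 1 holds for LP and for IBP, with $\Phi(f_w)$ replaced by $(4h)^d\,\Phi(f_w)$.*

We prove the lower bound for a stronger class of verifiers.

**Multi-Neuron Relaxations and Branching.** A *split set* $S$ prescribes a weak sign, $\ge0$ or $\le0$, for some hidden pre-activations. Fix $k\ge1$ and put $\mathcal K_0=x+\epsilon\mathbb B$. Let $\mathcal K^S_{i-1}$ consist of those $\xi\in\mathcal K_{i-1}$ for which $W_i\xi$ has the signs prescribed in layer $i$. Let $\mathcal K_i$ consist of those $z$ for which some $\zeta\in\mathcal K^S_{i-1}$ satisfies
$$(\zeta,z_I)\in\operatorname{conv}\{(\xi,\phi(W_i\xi)_I):\xi\in\mathcal K^S_{i-1}\}\quad\text{for all }I\subseteq[h_i],\ |I|\le k.\tag{2}$$
Thus every set of $k$ neurons in a layer is relaxed exactly, jointly with the whole preceding layer.

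A *$k$-local proof* is a binary tree of sign splits with at most $2^k$ leaves, such that each leaf satisfies $\min_{j\ne y}\inf_{z\in\mathcal K_{d-1}}c_j^\top W_dz>0$. By induction, $\mathcal K_i\subseteq\mathcal Z_i$ for both LP and IBP. So whenever either certificate is positive, there is a $1$-local proof without branching.

**Theorem 4 (Lower Bound for Linear Relaxations).** *There is a universal $c>0$ with the following property. Let $B=1$, $0<\epsilon\le1/10$, and*
$$\max\{m,\epsilon^{-2}\}\le\frac1{100h}\Big(\frac{ch}k\Big)^{d-2}.\tag{3}$$
*There are an input dimension $n$ and a distribution $\mathcal D$ such that, for every training set of size $m$ from its support, some two-class network of depth $d$ and width at most $h$ satisfies $\prod_i\|W_i\|_2\le\sqrt6$ and the following:*

1. *Every training point has $\mathrm{IBP}>1/3$.*
2. *With probability at least $0.9$, a test point has no $k$-local proof.*
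3. *Every point in the support of $\mathcal D$ has $\mathrm{SDP}>1/3$.*

**The Exponential Factor.** These networks have $\Phi\le6dh$. For fixed $\epsilon$ and $\gamma=1/3$, Theorem 1 gives a small gap after $\tilde{\mathcal O}(d^3h^2)$ samples. Since $\mathrm{LP}\ge\mathrm{IBP}$, Theorem 4 gives both linear certificates a gap of at least $0.9$ throughout the range (3) with $k=1$. Together with Theorem 3, this determines their sample size for uniform convergence as $h^d$, up to factors $C^dh^{O(1)}$.

**Robustness and Provability.** By item 3, the network has no robust test error. The entire gap comes from the verifier. Training points are certified in one pass, while most test points cannot be certified with $2^k$ branches. For large width and logarithmic depth, $k$ may be proportional to $h$.

## 6 Main Challenge of Certified Generalization Bound and Proof Sketch

### 6.1 PAC-Bayesian Framework

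We use the PAC-Bayes theorem (McAllester, 2003) in the form used by Neyshabur et al. (2018). Fix a $\{0,1\}$-valued loss with risk $L$, and a prior $P$. With probability at least $1-\delta$, all posteriors $Q$ satisfy
$$\mathbb E_QL\le\mathbb E_Q\hat L+2\sqrt{\frac{2\big(KL(Q\|P)+\ln\frac{2m}\delta\big)}{m-1}}.\tag{4}$$

To avoid dependence on $n$, we describe the first layer by the center and shape of its image. Put
$$\theta(w,x)=(b,A,W_2,\dots,W_d),\qquad b=W_1x,\quad A=(W_1W_1^\top)^{1/2}.$$
For any tuple of these dimensions, let
$$\|\theta\|=\max\{\|b\|/B,\ \|A\|_2,\ \|W_2\|_2,\dots,\|W_d\|_2\}.$$

**Definition 1 (Perturbation Bound of a Certificate).** A certificate $V$ has a *$\Lambda$-perturbation bound*, where $\Lambda\ge1$, if two conditions hold. First, $V$ is unchanged when the layers are multiplied by positive numbers with product one. Second, $V(w;x,y)=v_y(\theta(w,x))$ for functions $v_y$ that satisfy, for all tuples $\theta,\theta'$,
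$$|v_y(\theta)-v_y(\theta')|\le2\Lambda\bar Bd\,\max\{\|\theta\|,\|\theta'\|\}^{d-1}\,\|\theta-\theta'\|.\tag{5}$$

**Lemma 5.** *If $V$ has a $\Lambda$-perturbation bound, then the conclusion of Theorem 1 holds for $V$, with $\Phi$ replaced by $\Lambda^2\Phi$.*

The proof, in Appendix A.2, adapts that of Neyshabur et al. (2018).

### 6.2 Main Challenge

By Lemma 5, it suffices to solve the following problem.

**Problem 1.** *Show that the SDP has a perturbation bound with $\Lambda=1$.*

An optimal solution for $w$ is generally infeasible for a nearby $w'$, because (S2) is an equality that involves the weights. Sensitivity analysis through duality would require bounds on the optimal multipliers. Even a constant loss at each layer would make $\Lambda$ exponential in $d$.

We proceed in two steps. We first parameterize the feasible set by a set that does not depend on the weights. We then compare the two networks at the same parameter.

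### 6.3 The SDP as a Robustified Function

We use the principle of Xiao et al. (2023) in the following form. For bounded functions $F,F'$ on any nonempty set $\Omega$,
$$\Big|\inf_\Omega F-\inf_\Omega F'\Big|\le\sup_\Omega|F-F'|.\tag{6}$$
To see this, take infima in $F\le F'+\sup|F-F'|$, and then exchange $F$ and $F'$.

For $K\subseteq\mathbb R^N$, let $K^*=\{v:\langle v,u\rangle\ge0\text{ for all }u\in K\}$. This is a closed convex cone, and $K$ is *self-dual* if $K=K^*$. Let $\Omega$ be the set of all $\omega=(\Delta,(K_g)_{g\in\mathcal G})$ such that $\|\Delta\|_F\le\epsilon$ and each $K_g$ is a self-dual cone containing $\mathbf e$.

Each $\omega$ defines a *lifted network* through (1) and the activation
$$z_a=\Pi_{K_g}(p_a)\qquad(a\in g),$$
where $\Pi_K$ is the Euclidean projection onto $K$. Denote its output by $P_d(w,x;\omega)$.

**Lemma 6 (Key Lemma).** *The feasible points of (S1)–(S3) are exactly the forward passes of the lifted networks. Consequently,*
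$$\mathrm{SDP}(w;x,y)=\min_{j\ne y}\ \inf_{\omega\in\Omega}\ c_j^\top P_d(w,x;\omega)\,\mathbf e.$$

*Proof.* For a closed convex cone $K$, the identity $z=\Pi_K(p)$ holds if and only if
$$z\in K,\qquad z-p\in K^*,\qquad\langle z,z-p\rangle=0\tag{7}$$
(Moreau, 1962).

Take a forward pass. By (7), it satisfies (S2). The vectors listed in (S3) all lie in $K_g=K_g^*$, so (S3) holds too.

Conversely, take a feasible point and a group $g$. Call a set *acute* if its pairwise inner products are nonnegative. The vectors in (S3) form an acute set. By Zorn's lemma, it is contained in a maximal acute set $K_g$. Acuteness gives $K_g\subseteq K_g^*$. If $v\in K_g^*$, then $K_g\cup\{v\}$ is acute, so $v\in K_g$ by maximality. Hence $K_g$ is self-dual. (This extension property is classical; see Barker and Foran, 1976.)

Now (S2) and (7) give $z_a=\Pi_{K_g}(p_a)$ for every $a\in g$. By induction on the layers, the feasible point is the forward pass for these cones. ∎

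### 6.4 Perturbation Bounds of Certificates

Projection onto a closed convex cone is $1$-Lipschitz, positively homogeneous, and fixes the origin. These are the properties of the ReLU used in the standard weight perturbation bound.

**Lemma 7.**

1. *The SDP has a $1$-perturbation bound. Moreover,*
$$M-\sqrt2\,\epsilon\prod_i\|W_i\|_2\ \le\ \mathrm{SDP}\ \le\ RM.\tag{8}$$
2. *LP and IBP have $(2\sqrt h)^d$-perturbation bounds.*

The proof is in Appendix A.1. Theorems 1 and 3 follow from Lemmas 5 and 7.

The two cases differ because a linear relaxation optimizes the bounds of each neuron separately. A single Euclidean error can then be counted once for each neuron, which costs a factor $\sqrt h$ per layer.

## 7 Extension of the Main Result

**Extension to $\ell_\infty$ Attacks.** For an $\ell_\infty$ ball, (S1) instead requires each row of $\Delta$ to have norm at most $\epsilon$. This constraint does not involve the weights, so Lemma 6 is unchanged. It implies $\|\Delta\|_F\le\sqrt n\,\epsilon$. Taking $A=W_1$ in the proofs gives Theorem 1 with $\epsilon$ replaced by $\sqrt n\,\epsilon$ and $h$ replaced by $\max\{h,n\}$.

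**Extension to Entrywise Norms.** Xiao et al. (2024) bound the exact robust loss with only logarithmic explicit dependence on the width. The same complexity measure controls SDP certificates.

**Theorem 8.** *Fix $s_i,L_i>0$ and put $\bar h=\max\{h,n\}$. With probability at least $1-\delta$, every network with $\|W_i\|_2\le s_i$ and $\sum_{a,a'}|(W_i)_{aa'}|\le L_i$ for all $i$ satisfies*
$$R_0^{\mathrm{SDP}}-\hat R_\gamma^{\mathrm{SDP}}\le C\sqrt{\frac{(\bar B^2\Psi/\gamma^2+d)\ln(2\bar h)+\ln\frac1\delta}m},\qquad\Psi=\prod_is_i^2\,\Big(\sum_i(L_i/s_i)^{2/3}\Big)^3.$$

**Hidden-Layer Interval Constraints.** The SDP is often tightened using interval bounds, as in Raghunathan et al. (2018b). Let $\mathrm{SDP}^+$ be the SDP with singleton groups and the extra constraints
$$\langle z_a-l_a\mathbf e,\ z_a-u_a\mathbf e\rangle\le0,\tag{9}$$
where $[l_a,u_a]$ is the IBP range of the output of neuron $a$. By the remark after Theorem 1, these constraints may be used on test points. They cannot be used in the training margin.

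**Theorem 9.** *Assume the hypotheses of Theorem 4 with $k=1$, and take the same distribution. For every training set, some network of depth $d+1$ and width at most $h$ satisfies*
$$\prod_i\|W_i\|_2\le5,\qquad\hat R^{\mathrm{SDP}^+}_{\epsilon^2/5}=0,\qquad R_0^{\mathrm{SDP}^+}\ge0.9.$$

## 8 Conclusion

**Limitation.** Like other norm-based bounds, Theorem 1 can be numerically large. It does not treat training margins from higher levels of the sum-of-squares hierarchy. The lower bounds concern uniform convergence, and do not say that a particular training algorithm finds the networks we construct. They use input dimension of order $m+\epsilon^{-2}+h$. The model of $k$-local proofs excludes input splitting, cuts across several layers, and backward tightening of bounds. We prove a matching upper bound only for LP and IBP.

Whether certified accuracy generalizes depends on the verifier. Semidefinite certificates are robustified functions of a lifted network and inherit its spectrally-normalized bound. Linear certificates can need exponentially more samples, even for networks that are robust at every data point.

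## Appendix A Proof of Theorems

We use two Gaussian estimates (Davidson and Szarek, 2001).

- An $r\times r'$ standard Gaussian matrix has spectral norm greater than $\sqrt r+\sqrt{r'}+t$ with probability at most $e^{-t^2/2}$.
- An $L$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.

### A.1 Proof of Lemma 7

All three certificates are positively homogeneous in each layer. This gives the first condition of Definition 1.

Let $W_1=U\Sigma \tilde U^\top$ be a compact singular value decomposition, and put $O=U\tilde U^\top$. Then $W_1=AO$, $A=W_1O^\top$ and $\|O\|_2\le1$. Hence $W_1\mathbb B=A\mathbb B$, and the images of the Frobenius balls under $W_1$ and $A$ agree as well. We may therefore replace the first layer by
$$P_1=b\mathbf e^\top+A\Delta\quad(\Delta\in\mathbb R^{h_1\times N},\ \|\Delta\|_F\le\epsilon),\qquad\mathcal P_1=b+\epsilon A\mathbb B.$$
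These formulas define $v_y(\theta)$ for every tuple $\theta$. Write $\beta=\max\{\|\theta\|,\|\theta'\|\}$ and $\eta=\|\theta-\theta'\|$.

**Part 1.** Run the lifted networks of $\theta$ and $\theta'$ with the same $\omega$. We have $\|P_1\|_F\le\beta\bar B$ and $\|P_1-P_1'\|_F\le\eta\bar B$. The projections act row by row, so
$$\|Z_i\|_F\le\|P_i\|_F\le\beta^i\bar B,\qquad\|Z_i-Z_i'\|_F\le\|P_i-P_i'\|_F.$$
It follows that
$$\|P_{i+1}-P'_{i+1}\|_F\le\beta\|P_i-P_i'\|_F+\eta\beta^i\bar B.$$
By induction, $\|P_d-P_d'\|_F\le d\beta^{d-1}\eta\bar B$. The objectives differ by at most $\sqrt2$ times this quantity, for every $\omega$ and $j$. Lemma 6 and (6) give (5) with $\Lambda=1$.

For (8), return to the original first layer (1). By (7), every admissible cone satisfies $\Pi_K(t\mathbf e)=\phi(t)\mathbf e$. So $\Delta=(x'-x)\mathbf e^\top$ gives $P_d=f_w(x')\mathbf e^\top$, which proves the upper bound. For fixed cones, $P_d$ is $\prod_i\|W_i\|_2$-Lipschitz in $\Delta$. Comparing with $\Delta=0$ proves the lower bound.

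**Part 2.** We first show that $\mathrm{ch}$ is $2$-Lipschitz for the $\ell_\infty$ norm on $\{l\le p\le u\}$. It is continuous, and the claim is clear on the pieces $u\le0$ and $l\ge0$. For $l<0<u$, put $s=u/(u-l)$ and $t=(p-l)/(u-l)$, both in $[0,1]$. The partial derivatives in $l,p,u$ are $-s(1-t)$, $s$ and $t(1-s)$. Their absolute values sum to at most $2$.

For a vector $\Gamma\ge0$, write $\mathcal P\sim_\Gamma\mathcal P'$ if each point of either set is within $\Gamma$, coordinatewise, of a point of the other. Suppose that $\mathcal P_i\sim_{\Gamma_i}\mathcal P_i'$. Then $|l-l'|\le\Gamma_i$ and $|u-u'|\le\Gamma_i$. For matched points $p,p'$, the endpoints of the intervals defining $\mathcal Z_i$ and $\mathcal Z_i'$ differ by at most $2\Gamma_i$. Hence $\mathcal Z_i\sim_{2\Gamma_i}\mathcal Z_i'$, for both LP and IBP.

Let $\rho_i$ be the coordinatewise maximum of $|p|$ over $\mathcal P_i$. Every $z\in\mathcal Z_i$ satisfies $0\le z\le\rho_i$. Writing $|W|$ for the entrywise absolute value, we get $\rho_{i+1}\le|W_{i+1}|\rho_i$, and we may take
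$$\Gamma_{i+1}=2|W'_{i+1}|\,\Gamma_i+|W_{i+1}-W'_{i+1}|\,\rho_i.$$
A matrix with at most $h$ rows satisfies $\||W|\|_2\le\|W\|_F\le\sqrt h\|W\|_2$. In the first layer,
$$\|\rho_1\|\le\|b\|+\epsilon\|A\|_F\le\sqrt h\,\beta\bar B,$$
and likewise we may take $\|\Gamma_1\|\le\sqrt h\,\eta\bar B$. Induction gives
$$\|\rho_i\|\le(\sqrt h\beta)^i\bar B,\qquad\|\Gamma_i\|\le i\,(2\sqrt h)^i\beta^{i-1}\eta\bar B.$$
The two certificate values differ by at most $\sqrt2\|\Gamma_d\|$. ∎

### A.2 Proof of Lemma 5

Both $V$ and $\Phi$ are invariant under rescalings with product one. So assume that $\|W_i\|_2=\beta$ for all $i$. Then
$$\Phi=\beta^{2d-2}\sum_i\|W_i\|_F^2\ge\beta^{2d}.$$
If $2\bar B\beta^d\le\gamma$, then $V\le M\le\gamma$ everywhere, so $\hat R^V_\gamma=1$. If $\bar B\beta^d\ge\gamma\sqrt m$, the claimed bound is at least $1$. In both cases there is nothing to prove.

Cover the remaining range of $\beta$ by a fixed geometric grid of ratio $1+1/d$. Since $(1+1/d)^d\ge2$, at most $2m$ points suffice. Choose a grid point $\tilde\beta\in[\beta,(1+1/d)\beta]$, and put
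$$\eta=\frac{\gamma}{12\Lambda\bar Bd\,\tilde\beta^{d-1}},\qquad\sigma=\frac{\eta}{2\sqrt h+\sqrt{2\ln((d+1)m)}}.$$
Because $\gamma<2\bar B\beta^d$, we have $\eta\le\beta/d$.

Treat the entries of $\psi=(W_1,A,W_2,\dots,W_d)$ as separate parameters, with the loss
$$\mathbb 1[v_y(W_1x,A,W_2,\dots,W_d)\le\gamma/2].$$
Take $P=\mathcal N(0,\sigma^2I)$ and $Q=\mathcal N(\psi,\sigma^2I)$. The prior depends only on the grid point.

Fix $(x,y)$. Let $\theta=\theta(w,x)$, and let $\theta'$ be the corresponding tuple for a draw from $Q$. The noise in $b$ is $\mathcal N(0,\sigma^2\|x\|^2I_{h_1})$. Each of the other $d$ blocks has at most $h$ rows and columns. By the first Gaussian estimate and a union bound, $\|\theta-\theta'\|\le\eta$ with probability at least $1-1/m$.

On this event, (5) and $(1+1/d)^{d-1}\le3$ give $|v_y(\theta)-v_y(\theta')|\le\gamma/2$. Therefore
$$\mathbb 1[V\le0]-\frac1m\ \le\ Q\big(v_y(\theta')\le\gamma/2\big)\ \le\ \mathbb 1[V\le\gamma]+\frac1m.$$
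Averaging over $\mathcal D$ and over the training set yields
$$R_0^V-\hat R_\gamma^V\le\mathbb E_QL-\mathbb E_Q\hat L+2/m.$$

Finally, $\|A\|_F=\|W_1\|_F$ and $\tilde\beta^{d-1}\le3\beta^{d-1}$. Thus
$$KL(Q\|P)\le\frac{\sum_i\|W_i\|_F^2}{\sigma^2}\le C\Lambda^2\bar B^2d^2(h+\ln(dm))\frac{\Phi}{\gamma^2}.$$
Apply (4) at each grid point with confidence parameter $\delta/(2m)$. ∎

### A.3 Proof of Theorem 4

We need a standard random-matrix fact in the spirit of Kashin (1977).

**Lemma 10.** *There is $c_0\in(0,2^{-10}]$ such that, for integers $1\le k\le c_0q$, some $G\in\mathbb R^{2q\times q}$ with $\|G\|_2\le1$ has the following property. Let $J\subseteq[2q]$ and $E\subseteq[q]$ satisfy $|J|\le2k$ and $|E|\le k$. For every $g\in\mathbb R^J$ with $\|g\|\le\sqrt q/32$, there is $\nu\in[-1,1]^q$ with $\nu_E=0$ and $(G\nu)_J=g$.*

*Proof.* Let $G_0$ be a standard Gaussian $2q\times q$ matrix. Then $\|G_0\|_2\le4\sqrt q$, except with probability $e^{-q}$. For a unit vector $\alpha$, the vector $G_0^\top\alpha$ is standard Gaussian. Its $\ell_1$ norm is $\sqrt q$-Lipschitz and has mean at least $0.79q$. So $\|G_0^\top\alpha\|_1\ge q/2$, except with probability $e^{-q/25}$.

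Take a $1/16$-net of the unit sphere on each support of size $2k$. Together these nets have at most $(33eq/k)^{2k}$ points. For small $c_0$, this is at most $e^{q/50}$, and $q\ge1/c_0$ is large. So some $G_0$ satisfies the norm bound and all the net inequalities. Every $2k$-sparse unit vector $\alpha$ then satisfies
$$\|G_0^\top\alpha\|_1\ge q/2-\sqrt q\cdot4\sqrt q/16=q/4.$$

Put $G=G_0/(4\sqrt q)$. For such $\alpha$,
$$\|(G^\top\alpha)_{[q]\setminus E}\|_1\ge\sqrt q/16-\sqrt k\ge\sqrt q/32.$$
For $\alpha$ supported in $J$, the left side is the support function of the compact convex set $\{(G\nu)_J:\nu\in[-1,1]^q,\ \nu_E=0\}$. This set therefore contains the ball of radius $\sqrt q/32$. ∎

**Parameters.** Let $c=\min\{2^{-15},c_0/4\}$ and $q=\lfloor(h-1)/2\rfloor$. Condition (3) forces $d\ge3$ and $k<ch$. Hence $h/4\le q\le h/2$ and $k\le c_0q$. Define
$$T=\lceil\max\{10m,\epsilon^{-2}\}\rceil,\qquad\tau=\sqrt{\frac{1-2\epsilon^2}{2T}},\qquad\lambda=\sqrt{\frac\tau\epsilon},\qquad\mu=\sqrt{\frac q{8192k}}.$$
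Then $\tau\le\epsilon$, $\lambda\le1$ and $\tau^2\ge0.49/T$. Since $T\le10\max\{m,\epsilon^{-2}\}$, condition (3) gives
$$\mu^{2(d-2)}\ge20qT.\tag{10}$$

**Distribution.** Write inputs as $x=(x_0,\bar x,\tilde x)\in\mathbb R\times\mathbb R^T\times\mathbb R^{2q}$. Let $\mathcal D$ be uniform on the points $x^t=(1,e_t,0)/\sqrt2$, where $e_1,\dots,e_T$ is the standard basis. All points have label $1$.

Given the training set, put $s_t=-1$ if $x^t$ occurs in it, and $s_t=1$ otherwise. The points with $s_t=1$ have probability at least $0.9$. The unit vector $v=(-\sqrt2\epsilon,\sqrt2\tau s,0)$ satisfies
$$\langle v,x^t\rangle=-\epsilon+s_t\tau.$$

**Network.** Each hidden layer has one *carrier* neuron, indexed by $0$, and $2q$ *amplifier* neurons. Amplifiers $a$ and $a+q$ are called partners. With $G$ from Lemma 10, set
$$W_1x=\Big(x_0,\ \frac{\langle v,x\rangle\mathbf 1+\lambda\tilde x}{\sqrt{2q}}\Big),\qquad W_i=\operatorname{diag}\Big(1,\ \frac{[G,\,-G]}{\sqrt2}\Big)\quad(1<i<d).$$
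The second output is zero, and the first is
$$z_0-\kappa(z),\qquad\text{where }\ \kappa(z)=\frac1{\sqrt{2q}}\sum_{a=1}^{2q}z_a.$$
We have $\|W_1\|_2^2\le3$, $\|W_i\|_2=1$ for $1<i<d$, and $\|W_d\|_2^2=2$. The product of the spectral norms is at most $\sqrt6$.

**Items 1 and 3.** At a training point, the largest first-layer amplifier pre-activation over the attack ball is
$$\frac{-\epsilon-\tau+\epsilon\sqrt{1+\lambda^2}}{\sqrt{2q}}\le\frac{-\tau/2}{\sqrt{2q}}<0.$$
IBP therefore gives every amplifier the range $\{0\}$. It returns $1/\sqrt2-\epsilon>1/3$.

At every unperturbed point $x^t$, all amplifiers output zero, so $M=1/\sqrt2$. By (8), $\mathrm{SDP}\ge1/\sqrt2-\sqrt{12}\,\epsilon>1/3$.

**Item 2.** Fix a point with $s_t=1$ and a tree with at most $2^k$ leaves. At each split of a carrier, keep only the nonnegative branch. The remaining tree branches only on amplifiers and has at most $2^k$ leaves. One of its leaves therefore has at most $k$ amplifier splits. Let $S$ be the split set of that leaf.

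Let $F_i$ be the set of amplifiers in layer $i$ such that neither the neuron nor its partner is split. Then $|F_i|\ge2q-2k\ge q$. Put
$$\pi=\tfrac1{\sqrt2}-\sqrt2\,\epsilon(\epsilon-\tau)\in(0,1),\qquad r_i=\frac\tau{2q}\,\mu^{i-1}.$$
Let $\mathcal C_i$ be the cube of vectors $z$ with $z_0=\pi$, with $z_a\in[0,r_i]$ for $a\in F_i$, and with all other coordinates zero. We claim that $\mathcal C_i\subseteq\mathcal K_i$ for $1\le i<d$.

*First layer.* Let $z=(\pi,g)\in\mathcal C_1$, and put
$$x'=x^t+(\epsilon-\tau)v+\big(0,0,\sqrt{2q}\,g/\lambda\big).$$
Then $\|x'-x^t\|^2\le(\epsilon-\tau)^2+\epsilon\tau\le\epsilon^2$. Also $\langle v,x'\rangle=0$, so $W_1x'=z$. The carrier is positive and the split amplifiers are zero, so all prescribed signs hold. Thus (2) holds with $\zeta=x'$.

*Later layers.* Let $z\in\mathcal C_i$, and let $\zeta$ be the center of $\mathcal C_{i-1}$. Partners have equal coordinates in $\zeta$, so $W_i\zeta=(\pi,0)$ and $\zeta\in\mathcal K^S_{i-1}$.

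Fix $I$ with $|I|\le k$. Let $J$ consist of the amplifiers in $I$ and the split amplifiers of layer $i$. Let $E\subseteq[q]$ index the partner pairs outside $F_{i-1}$. The vector $z_J$ has at most $k$ nonzero entries, so $g=2\sqrt2\,z_J/r_{i-1}$ satisfies
$$\|g\|\le\sqrt{8k}\,\mu=\sqrt q/32.$$
Take $\nu$ from Lemma 10 and put
$$\xi_\pm=\zeta\pm\frac{r_{i-1}}2\,(0,\nu,-\nu)\ \in\ \mathcal C_{i-1}\subseteq\mathcal K_{i-1}.$$
Then $(W_i\xi_\pm)_0=\pi$ and $(W_i\xi_\pm)_J=\pm2z_J$. In particular, the split amplifiers have pre-activation zero, so $\xi_\pm\in\mathcal K^S_{i-1}$. The average of the two points $(\xi_\pm,\phi(W_i\xi_\pm)_I)$ is $(\zeta,z_I)$. The same $\zeta$ works for every $I$, which proves the claim.

Now take $z\in\mathcal C_{d-1}$ with $z_a=r_{d-1}$ on $F_{d-1}$. By (10),
$$\kappa(z)^2\ge\frac q2\,r_{d-1}^2=\frac{\tau^2\mu^{2(d-2)}}{8q}\ge\frac{0.49\cdot20}8>1.\tag{11}$$
The objective at $z$ is $\pi-\kappa(z)<0$. So this leaf is not certified, and the tree is not a $k$-local proof. ∎

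### A.4 Proof of Theorem 8

Replace the layers of a lifted network one at a time. For $w,w'$ in the class, Lemma 6 and (6) give
$$|\mathrm{SDP}(w;x,y)-\mathrm{SDP}(w';x,y)|\le\sqrt2\,\bar B\prod_js_j\sum_i\frac{\|W_i-W_i'\|_F}{s_i}.$$
Choose $\alpha_i$ proportional to $(L_i/s_i)^{2/3}$ with $\sum_i\alpha_i=1$. Put $\eta_i=\alpha_is_i\gamma/(4\bar B\prod_js_j)$.

By Maurey's lemma (Pisier, 1981), an $\ell_1$ ball of radius $L$ in $\mathbb R^r$ has a Euclidean $\eta$-net with at most $(2r+1)^{\lceil L^2/\eta^2\rceil}$ points. Apply it to layer $i$ with radius $\eta_i/2$. Keep one admissible matrix from each net ball that contains one. This gives an $\eta_i$-net of admissible matrices.

The product of these nets approximates every SDP certificate in the class within $\gamma/2$, uniformly in $(x,y)$. Since $\sum_iL_i^2/\eta_i^2=16\bar B^2\Psi/\gamma^2$, the logarithm of its size is at most $C(\bar B^2\Psi/\gamma^2+d)\ln(2\bar h)$. Apply Hoeffding's inequality and a union bound to the losses $\mathbb 1[\mathrm{SDP}\le\gamma/2]$ of its members. ∎

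### A.5 Proof of Theorem 9

Keep the $d-1$ hidden layers from Appendix A.3. Add a hidden layer with a carrier $z_0'=\phi(z_0)$ and one further neuron
$$o=\phi(-z_0+2\kappa(z)).$$
Let the first output be $(\epsilon^2/3)z_0'-o$, and the second be zero. The product of the spectral norms is at most $\sqrt3\cdot\sqrt6\cdot1.01<5$.

Constraint (9) implies $l_a\le\langle z_a,\mathbf e\rangle\le u_a$. At a training point, the IBP range of $o$ is $\{0\}$. Hence
$$\mathrm{SDP}^+\ge\frac{\epsilon^2}3\Big(\frac1{\sqrt2}-\epsilon\Big)>\frac{\epsilon^2}5.$$

Now take a point with $s_t=1$. With no splits, $\mathcal C_{d-1}$ lies in the IBP box. By (11), the IBP range of $o$ is $[0,u]$ with $u\ge2-\pi>1$. Every amplifier has lower bound $0$, and every carrier has range $[1/\sqrt2-\epsilon,\,1/\sqrt2+\epsilon]$.

We exhibit a feasible point with negative objective. Choose a unit vector $\mathbf e'\perp\mathbf e$. Let the row of $\Delta$ for $x_0$ be $\epsilon\mathbf e'$, and let the other rows be zero.

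- Give every carrier the vector $\chi=\mathbf e/\sqrt2+\epsilon\mathbf e'$. This satisfies (S2) and (S3), and it satisfies (9) with equality.
- Give every amplifier the vector $0$. Its pre-activation has $\langle p_a,\mathbf e\rangle\le0$, so (S2), (S3) and (9) hold.
- The neuron $o$ has pre-activation $-\chi$. Give it the vector $z_o=(\|\chi\|\mathbf e-\chi)/2$. Then $z_o+\chi=(\|\chi\|\mathbf e+\chi)/2$ is orthogonal to $z_o$, and both vectors have nonnegative inner product with $\mathbf e$. Moreover, $\|z_o\|^2=\|\chi\|\langle z_o,\mathbf e\rangle\le u\langle z_o,\mathbf e\rangle$, which is (9).

Finally,
$$\langle z_o,\mathbf e\rangle=\tfrac12\Big(\sqrt{\tfrac12+\epsilon^2}-\sqrt{\tfrac12}\Big)\ge\frac{\epsilon^2}3.$$
The objective is therefore at most $\frac{\epsilon^2}3\big(\frac1{\sqrt2}-1\big)<0$. The points with $s_t=1$ have probability at least $0.9$, which completes the proof. ∎
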